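\documentclass[english]{article}
\usepackage[left=2.7cm,bottom=2.7cm,right=2.7cm,top=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\eps}{\varepsilon}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\begin{document}

\title{Locating the Atoms of the Kiefer--Wolfowitz Estimator in Polynomial Time: An Error Bound Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

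\begin{abstract}
We study the computation of the Kiefer--Wolfowitz maximum likelihood estimator of the mixing distribution in a one-dimensional Gaussian location mixture. Existing guarantees either control the objective value, or hold for generic data with a running time that depends on the data in an unquantified way. We show that the estimator itself can be computed in polynomial time on every data set. Given $N$ observations in $[-R,R]$, a deterministic algorithm returns a distribution within Wasserstein distance $\eps$ of the estimator in time $N\cdot\poly(\min\{N,R\},\log(NR/\eps))$. This is nearly linear for light-tailed data. The key is a global error bound: the likelihood gap dominates the $2k$-th power of the Wasserstein distance, where $k=\min\{N,24R^2\}$, with a constant that depends only on $k$ and $R$. No separation or nondegeneracy is assumed. The exponent $2N$ is optimal, and so is the order $R^2$. We also show that discretization on a uniform grid needs $\eps^{-\Theta(R^2)}$ grid points in the worst case to reach the same accuracy.
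\end{abstract}

\section{Introduction}
This paper is about computing the mixing distribution of a nonparametric mixture model. Let $\varphi$ be the standard Gaussian density. For a probability distribution $\cQ$ on $\R$, let $g_\cQ(x)=\int\varphi(x-\mu)\,d\cQ(\mu)$. Given observations $X_1,\dots,X_N$, the Kiefer--Wolfowitz maximum likelihood estimator (MLE)~\cite{KW} is the solution $\cQ^*$ of
\begin{equation}\label{kw}
\min_{\cQ}~~f(\cQ):=-\frac1N\sum_{i=1}^N\log g_\cQ(X_i).
\end{equation}
It has no tuning parameter and is a standard tool of empirical Bayes inference~\cite{JZ,KM}. The solution is unique and has at most $N$ atoms~\cite{Lindsay,LR}.

\subsection{Locating the atoms}
Problem~\eqref{kw} is convex but infinite dimensional. The usual remedy is to confine the atoms to a fixed grid and optimize over their weights~\cite{KM,Kim}. Wang, Ibrahim and Mazumder~\cite{WIM} give a cubic regularized Newton method for the resulting finite problem. They bound the effect of the grid on the optimal value and on the dual solution, and they point out that no efficient way of finding the true atoms is apparent~\cite[Section~5]{WIM}. Two questions remain. Can $\cQ^*$ be computed efficiently? How far from $\cQ^*$ can the grid solution be?

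We measure accuracy by the Wasserstein distance $W_1$, which accounts for both locations and weights. For instance, if $W_1(\cQ,\cQ^*)\le\eps$, then each atom of $\cQ^*$ of mass $w$ lies within $\eps/w$ of the support of $\cQ$.

\subsection{From objective values to mixing distributions}
A small objective gap does not obviously say much about $\cQ$. The objective sees only $N$ values of a Gaussian convolution, and distant mixing distributions can have nearly identical convolutions.

The classical uniqueness proof has two steps. The dual constraint is active at no more than $N$ points, and the matrix of Gaussian densities indexed by these points and the data has full column rank. Neither step is quantitative. The dual constraint can be nearly active elsewhere or flat to high order, atoms can nearly merge, and observations can nearly coincide. A worst-case algorithm needs a bound that survives all of these degeneracies.

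\subsection{Contributions}
Suppose the data lie in $[-R,R]$ for an integer $R\ge2$, and let $k=\min\{N,24R^2\}$. We prove that every distribution $\cQ$ on $[-R,R]$ satisfies
\begin{equation}\label{intro-bound}
f(\cQ)-f(\cQ^*)~\ge~R^{-Ck^3}\max\big\{W_1(\cQ,\cQ^*)^{2k},~\|g_\cQ-g_{\cQ^*}\|_1^2\big\},
\end{equation}
where $C$ is an absolute constant (Theorem~\ref{thm:main}). For a fixed range, the bound is uniform over all samples of all sizes. The exponent $2N$ cannot be lowered, and $24R^2$ is optimal up to a constant factor (Theorem~\ref{thm:sharp}).

This leads to a deterministic algorithm that computes $\cQ^*$ to accuracy $\eps$ in
\[
N\cdot\poly\big(\min\{N,R\},\log(NR/\eps)\big)
\]
bit operations, and returns no more atoms than $\cQ^*$ has (Theorem~\ref{thm:alg}). To our knowledge, this is the first worst-case polynomial time guarantee for the estimator itself. For samples with sub-Gaussian or sub-exponential tails, the cost is $N\cdot\poly(\log(N/\eps))$ with high probability.

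We also determine how well grids perform. As the spacing $\Delta$ tends to zero, the worst-case Wasserstein error of the grid solution is $\Delta^{\Theta(1/R^2)}$ (Theorem~\ref{thm:grid}), although its objective gap is $O(\Delta^2)$. Finally, the fitted density is a Lipschitz function of the empirical distribution, and $\cQ^*$ is a H\"older function of it (Corollary~\ref{cor:data}).

These are complexity results. We have not optimized the constant in~\eqref{intro-bound} or the degree of the polynomial, and we report no experiments. The algorithm does not determine the exact number of atoms, since atoms that are very light or very close are invisible at accuracy $\eps$.

\subsection{Related Work}
The closest work is that of Polyanskiy and Sellke~\cite{PS}. For small $\eps$, they compute $\cQ^*$ to Wasserstein accuracy $\eps$ in time $K+CNs^2\log\log(1/\eps)$, where $s$ is the number of atoms and $K$ depends on the data. They also certify the value of $s$ in finite time. Their guarantees hold almost surely for independent samples from a density. Their dependence on $\eps$ is better than ours. Our guarantee holds for every data set and contains no unquantified term.

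Other algorithms aim at the objective value. These include the grid methods of~\cite{KM,Kim,WIM} and the certified gradient flow method of Gupta and Mukherjee~\cite{GM}. See also Zhang~\cite{Zhang} for fast computation in exponential family mixtures. Soloff, Guntuboyina and Sen~\cite{SGS} bound the objective gap of a grid to second order in its spacing. They also show that the MLE need not be unique in two dimensions, so the Wasserstein bound in~\eqref{intro-bound} has no direct multivariate analogue.

Our proof is a quantitative version of the uniqueness argument of Lindsay~\cite{Lindsay} and Lindsay and Roeder~\cite{LR}, and it borrows several ideas. Counting zeros by Jensen's formula, which gives the order $R^2$, is due in this setting to Polyanskiy and Wu~\cite{PW}. Testing a measure against a nonnegative function with prescribed double zeros is the device behind the Chebyshev--Markov--Stieltjes inequalities~\cite{KS}. Wu and Yang~\cite{WY} use Newton interpolation to pass from moments to Wasserstein distance, and recover atoms from moments by Gaussian quadrature. The new step is Proposition~\ref{prop:spread}. It shows that whenever the dual constraint is nearly active at $m$ points, the data must contain $m$ well separated groups of substantial dual mass near them.

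\smallskip
\noindent\textbf{Organization.} Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:bound} states the error bound and its three ingredients. Section~\ref{sec:alg} gives the algorithm, and Section~\ref{sec:grid} treats discretization. The proofs are in Appendix~\ref{app:proofs}, and two auxiliary lemmas are in Appendix~\ref{app:aux}.

\section{Notation and Preliminaries}\label{sec:prelim}
We allow weighted data. Let $R\ge2$ be an integer and let $\cP$ be a probability distribution on $[-R,R]$ with at most $N$ support points, where $N=\infty$ is permitted. Put
\begin{equation}\label{def:f}
f(\cQ):=-\int\log g_\cQ\,d\cP,\qquad k:=\min\{N,24R^2\}.
\end{equation}
Problem~\eqref{kw} is the case where $\cP$ is the empirical distribution. The letter $C$ denotes absolute constants that may change from line to line. We often use $2k\le R^C$.

The distance $W_1(\cQ,\cQ')$ is the supremum of $\int\psi\,d(\cQ-\cQ')$ over $1$-Lipschitz $\psi$. We write $\|\cdot\|_1$ for the norm of $L^1(\R)$, $Z$ for a standard Gaussian variable, and $\He_j$ for the monic Hermite polynomials, so that $\E\,\He_j(Z)^2=j!$. For an entire function $v$, let
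\[
\|v\|_\Omega:=\max_{\Omega}|v|,\qquad \Omega:=\{z\in\mathbb C:~|\re z|\le R+2,~|\im z|\le1\}.
\]
Cauchy's estimate gives $|v^{(j)}(t)|/j!\le\|v\|_\Omega$ for $t\in[-R-1,R+1]$.

\subsection{Preliminaries on the dual problem}
Moving mass from outside the convex hull of the data to the nearest point of the hull strictly decreases $f$. By weak compactness a minimizer exists, and every minimizer is supported on the hull. Fix a minimizer $\cQ^*$. Define the \emph{dual measure} and the \emph{dual slack} by
\[
d\nu:=\frac{d\cP}{g_{\cQ^*}},\qquad u(\mu):=1-\int\varphi(x-\mu)\,d\nu(x).
\]
The derivative of $f$ at $\cQ^*$ towards the point mass at $\mu$ is $u(\mu)$, so $u\ge0$ on $\R$. With $\rho(t):=t-\log(1+t)\ge0$, every $\cQ$ satisfies
\begin{equation}\label{gap}
f(\cQ)-f(\cQ^*)=\int u\,d\cQ+\int\rho\Big(\frac{g_\cQ}{g_{\cQ^*}}-1\Big)\,d\cP .
\end{equation}
In particular $\int u\,d\cQ^*=0$. Identity~\eqref{gap} does not use optimality. It holds with any distribution in place of $\cQ^*$, and so a distribution whose slack is nonnegative is optimal.

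Since $u\ge0$, a point has $\nu$-mass at most $1/\varphi(0)<3$, and an interval of length $2$ has $\nu$-mass at most $1/\varphi(1)<5$. Hence
\begin{equation}\label{mass}
\nu(\R)\le\min\{3N,5R\}\le4k.
\end{equation}

\subsection{Preliminaries on Gaussian interpolation}
For real nodes $t=(t_1,\dots,t_n)$, possibly repeated, $v[t_1,\dots,t_j]$ denotes the divided difference of a smooth function $v$. Its modulus is at most the maximum of $|v^{(j-1)}|/(j-1)!$ on the convex hull of the nodes. Let $\cT(t)$ be the $n$-dimensional real span of the functionals $v\mapsto v[t_1,\dots,t_j]$, $1\le j\le n$. These functionals annihilate every function that vanishes at the nodes with multiplicity. For distinct nodes, $\cT(t)$ is the space of signed measures on them.

For a compactly supported distribution $\tau$ in the sense of Schwartz, such as an element of $\cT(t)$, let $g_\tau(x):=\tau(\varphi(x-\cdot))$. Taking Fourier transforms shows that $g_\tau$ determines $\tau$.

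We use the Harish-Chandra--Itzykson--Zuber formula~\cite{HC,IZ} in the following form. For $x,t\in\R^n$,
\begin{equation}\label{hciz}
\begin{aligned}
\det[\varphi(x_i-t_j)]_{i,j=1}^n&=c_n\,J(x;t)\prod_{i<j}(x_j-x_i)(t_j-t_i),\\
J(x;t)&:=\int\exp\big(-\tfrac12\|\mathrm{diag}(x)-U\mathrm{diag}(t)U^*\|_F^2\big)\,dU.
\end{aligned}
\end{equation}
Here $c_n>0$ depends only on $n$, and $dU$ is the Haar probability measure on the $n\times n$ unitary matrices. The function $J$ is positive, and it is symmetric in the coordinates of $x$.

\section{An error bound for Problem~\eqref{kw}}\label{sec:bound}

\subsection{Global guarantees}
The following theorem is the basis of all our upper bounds.

\begin{theorem}\label{thm:main}
\textit{(Global error bound)} There is an absolute integer constant $C_*$ such that the following holds with $A:=R^{C_*k^3}$. Let $\cQ$ be any probability distribution on $[-R,R]$, and let $\delta:=f(\cQ)-f(\cQ^*)$. Then
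\begin{equation}\label{main1}
W_1(\cQ,\cQ^*)^{2k}\le A\delta\qquad\text{and}\qquad\|g_\cQ-g_{\cQ^*}\|_1^2\le A\delta.
\end{equation}
Moreover, every entire function $v$ satisfies
\begin{equation}\label{main2}
\Big|\int v\,d(\cQ-\cQ^*)\Big|^2\le A\delta\,\|v\|_\Omega^2.
\end{equation}
\end{theorem}

Thus the objective grows quadratically in the fitted density and in the moments of $\cQ$. It can grow much more slowly in the Wasserstein distance.

\begin{theorem}\label{thm:sharp}
\textit{(Optimality of the exponent)} Let $N\ge2$ and $R=\lceil2\sqrt N\rceil$, so that $k=N$. There is a constant $C_N$ with the following property. For all small $r>0$, there are a distribution $\cP$ on $N$ points of $[-R,R]$ and a distribution $\cQ$ on $[-R,R]$ such that
\[
W_1(\cQ,\cQ^*)\ge r\qquad\text{and}\qquad f(\cQ)-f(\cQ^*)\le C_N\,r^{2N}.
\]
\end{theorem}

A unique minimizer depends continuously on the weights of $\cP$, by compactness. Up to constant factors, the weights in Theorem~\ref{thm:sharp} may therefore be taken rational. The order $R^2$ is thus also necessary for ordinary samples, with repeated observations.

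\subsection{Contact points of the dual constraint}
We now describe the proof of Theorem~\ref{thm:main}. The slack $u$ is an entire function. We record the places where the dual constraint is active, or nearly so, through the zeros of $u$ in a thin strip. Set
\begin{equation}\label{params}
B:=(2k+1)\,9^k\sqrt{(2k)!},\qquad\eta:=\frac1{200kB},\qquad\gamma:=\frac1{32k^2},\qquad\Lambda:=320k.
\end{equation}

\begin{lemma}\label{lem:contact}
\textit{(Contact points)} The zeros of $u$ in the strip $|\im z|\le\eta$, counted with multiplicity, can be listed as $\zeta_1,\bar\zeta_1,\dots,\zeta_m,\bar\zeta_m$, where $1\le m\le24R^2$ and the numbers $t_a:=\re\zeta_a$ satisfy $-R-1\le t_1\le\dots\le t_m\le R+1$.
\end{lemma}

We call $t_1,\dots,t_m$ the \emph{contact points}. They include the atoms of $\cQ^*$, and they may coincide or be arbitrarily close.

The equation $u(\zeta)=0$ says that $\nu$ and Lebesgue measure give the same integral to $\varphi(\cdot-\zeta)$. So $\nu$ is a quadrature rule for Lebesgue measure that is exact on $2m$ functions. The next result says that such a rule cannot concentrate near fewer than $m$ points.

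\begin{proposition}\label{prop:spread}
\textit{(The data spread out near the contact points)} Let $1\le a\le b\le m$ with $b-a\le k$, and let $z_1,\dots,z_{b-a}$ be any real numbers. Then the set
\[
T:=\big\{x\in[t_a-\Lambda,t_b+\Lambda]:~|x-z_j|\ge\gamma\text{ for all }j\big\}
\]
satisfies $\nu(T)>1/(8k)$. Furthermore, $m\le k$.
\end{proposition}

The remaining two ingredients correspond to the two terms in~\eqref{gap}. The first forces a near-optimal $\cQ$ to concentrate near the contact points. The second shows that the data detect any perturbation supported there.

\begin{proposition}\label{prop:growth}
\textit{(Growth of the slack)} For all $\mu\in[-R,R]$, we have $u(\mu)\ge R^{-Ck^3}\prod_{a=1}^m(\mu-t_a)^2$.
\end{proposition}

\begin{proposition}\label{prop:sampling}
\textit{(Sampling inequality)} For every $\tau\in\cT(t_1,\dots,t_m)$ and every entire $v$,
\[
|\tau(v)|\le R^{Ck^3}\,\|v\|_\Omega\int|g_\tau|\,d\nu .
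\]
\end{proposition}

\section{Computing the estimator in polynomial time}\label{sec:alg}
In this section $\cP$ is the empirical distribution of $X_1,\dots,X_N\in[-R,R]$. The observations may be arbitrary real numbers, whose binary digits the algorithm reads as needed.

Theorem~\ref{thm:main} asks for an objective gap that is exponentially small in a polynomial of $k$. We therefore need a solver whose cost is polynomial in $\log(1/\delta)$. Standard tools provide one if we optimize over moments.

\begin{proposition}\label{prop:solver}
\textit{(High accuracy in the objective)} Given $\delta\in(0,1/2)$, one can compute a distribution $\widetilde\cQ$ on $[-R,R]$ with $f(\widetilde\cQ)-f(\cQ^*)\le\delta$ in $N\cdot L$ bit operations, where $L=\poly(\min\{N,R\},\log(NR/\delta))$. The atoms and weights of $\widetilde\cQ$ are rational and have total bit length at most $L$.
\end{proposition}

Algorithm~\ref{alg} summarizes the method. Steps 2--4 implement Proposition~\ref{prop:solver} and are specified in Section~\ref{app:solver}.

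\begin{algorithm}[h!]
\caption{Computing the Kiefer--Wolfowitz MLE}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input}: observations $X_1,\dots,X_N\in[-R,R]$; an accuracy $\eps\in(0,1)$ that is a power of $2$.
\STATE 1. Set $\delta=(\eps/2)^{2k}/A$.
\STATE 2. Round the data. If $R>N$, shorten the long gaps between observations.
\STATE 3. Minimize a polynomial approximation of the objective over Chebyshev moment vectors.
\STATE 4. Convert the moments to atoms by Gaussian quadrature and restore the gaps, to obtain $\widetilde\cQ$.
\STATE 5. Among distributions supported on the atoms of $\widetilde\cQ$ and within $W_1$-distance $\eps/2$ of it, return one with the fewest atoms.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:alg}
\textit{(Polynomial time computation)} For every data set, Algorithm~\ref{alg} returns a distribution $\widehat\cQ$ with $W_1(\widehat\cQ,\cQ^*)\le\eps$ that has no more atoms than $\cQ^*$. The algorithm is deterministic and uses $N\cdot\poly(\min\{N,R\},\log(NR/\eps))$ bit operations.
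\end{theorem}

\section{Approximation guarantees for discretized problems}\label{sec:grid}
For a finite grid $\cG\subset[-R,R]$, let $\cQ_\cG$ minimize $f$ over the distributions on $\cG$. The next theorem complements the bounds of~\cite[Section~5]{WIM} with bounds on the primal solution.

\begin{theorem}\label{thm:grid}
\textit{(Error of the grid solution)}
\begin{enumerate}
\item[(a)] Suppose the convex hull of $\cG$ contains the data, and consecutive grid points are at most $\Delta$ apart. Then
\[
W_1(\cQ_\cG,\cQ^*)\le A^{1/(2k)}\Delta^{1/k}\qquad\text{and}\qquad\|g_{\cQ_\cG}-g_{\cQ^*}\|_1\le A^{1/2}\Delta.
\]
\item[(b)] Let $N\ge4$ and $R=\lceil2\sqrt N\rceil$, so that $k=N$. There is $c_N'>0$ with the following property. For all small $\Delta>0$ and $\cG=\Delta\mathbb Z\cap[-R,R]$, there is a distribution $\cP$ on $N$ points in the convex hull of $\cG$ for which $\cQ_\cG$ is unique and
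\[
W_1(\cQ_\cG,\cQ^*)\ge c_N'\,\Delta^{1/(k-2)}.
\]
\end{enumerate}
\end{theorem}

As before, the weights in (b) may be taken rational. For fixed $R\ge4$ and $\eps\to0$, a uniform grid that guarantees accuracy $\eps$ on all samples from $[-R,R]$ therefore needs $\eps^{-\Theta(R^2)}$ points.

One may also discretize the data, by rounding or binning. Write $\cQ_\cP$ for the minimizer associated with $\cP$.

\begin{corollary}\label{cor:data}
\textit{(Stability in the data)} For all distributions $\cP,\cP'$ on $[-R,R]$,
\[
\|g_{\cQ_\cP}-g_{\cQ_{\cP'}}\|_1+W_1(\cQ_\cP,\cQ_{\cP'})^{24R^2}\le R^{CR^6}\,W_1(\cP,\cP').
\]
\end{corollary}

If $\cP'$ is the empirical distribution of $n$ independent draws from $\cP$, then $\E\,W_1(\cP,\cP')\le R/\sqrt n$. So for any bounded population, the fitted density converges to its population counterpart at the rate $n^{-1/2}$, and the fitted mixing distribution converges at a polynomial rate.

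\appendix
\section{Postponed Proofs}\label{app:proofs}

\subsection{Proofs of the error bound}

\subsubsection{Proof of Lemma~\ref{lem:contact}}
Let $D:=1-u$, so that $0<D\le1$ on $\R$. Since $|\varphi(x+iy)|=\varphi(x)e^{y^2/2}$, we have
\begin{equation}\label{u-growth}
|D(x+iy)|\le D(x)e^{y^2/2},\qquad|u(x+iy)|\le1+e^{y^2/2}.
\end{equation}
Because $\nu$ is supported on $[-R,R]$, we also have $D(\pm(R+s))\le e^{-s^2/2}D(\pm R)\le e^{-s^2/2}$ for $s\ge0$. A zero of $u$ with $|\im z|\le1$ therefore has $|\re z|\le R+1$.

All such zeros lie within distance $4R$ of the point $R+2$, where $u\ge1/2$. On the circle of radius $8R$ about this point, $|u|\le2e^{32R^2}$. By Jensen's formula their number is at most $(32R^2+\log4)/\log2\le48R^2$.

Nonreal zeros occur in conjugate pairs. Real zeros have even multiplicity because $u\ge0$ on $\R$. Finally, $u$ has a real zero because $\int u\,d\cQ^*=0$. \qed

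\subsubsection{Proof of Proposition~\ref{prop:spread}}
Let $q(x):=\prod_{j=1}^{b-a}(x-z_j)$. Apply Lemma~\ref{lem:factor} with the $2(b-a)+1$ nodes $t_a,t_a,\dots,t_{b-1},t_{b-1},t_b$, and with each $z_j$ repeated twice. After normalization we obtain a probability density
\[
h=q^2g_\lambda=g_\tau,
\]
where $\lambda$ is a positive measure on $[t_a,t_b]$ and $\tau\in\cT(t_a,t_a,\dots,t_{b-1},t_{b-1},t_b)$. We have $\tau(1)=\int h=1$. Lemma~\ref{lem:norm} gives $|\tau(v)|\le B\|v\|_\Omega$.

\smallskip\noindent\emph{The integral of $h$ against $\nu$ is large.} Consider the entire function
\[
\tilde u(z):=u(z)\prod_{j=a}^b\frac{(z-t_j)^2}{(z-\zeta_j)(z-\bar\zeta_j)}.
\]
It vanishes at the nodes with multiplicity, so $\tau(\tilde u)=0$. On the boundary of $\Omega$ we have $|u|\le3$. There, each ratio $(z-t_j)/(z-\zeta_j)$ or $(z-t_j)/(z-\bar\zeta_j)$ is within $2\eta$ of $1$, and there are at most $4k$ ratios. By the maximum principle,
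\[
\|u-\tilde u\|_\Omega\le3\big((1+2\eta)^{4k}-1\big)\le48k\eta.
\]
Hence $|\tau(u)|\le48k\eta B\le1/4$, and
\begin{equation}\label{h-large}
\int h\,d\nu=\tau(1-u)\ge3/4.
\end{equation}

\smallskip\noindent\emph{Little of this integral comes from outside $T$.} The density $h$ is a mixture, over $t\in[t_a,t_b]$, of densities $\psi(x-t)^2$. Here $\psi(y)$ is the multiple of $q(y+t)\sqrt{\varphi(y)}$ with $\int\psi^2=1$. The orthogonal functions $\He_j\sqrt\varphi$ are eigenfunctions of $-d^2/dy^2+y^2/4$ with eigenvalues $j+1/2$. Since $\deg q\le k$, it follows that
\[
\int(\psi')^2\le2k,\qquad\int y^2\psi^2\le8k.
\]
We draw three consequences.

First, $\psi^2\le\int|\psi\psi'|\le\sqrt{2k}$ everywhere. So $h\le\sqrt{2k}$.

Second, $\psi(z_j-t)=0$. If $|x-z_j|<\gamma$, the Cauchy--Schwarz inequality gives $\psi(x-t)^2\le2k\gamma$. By~\eqref{mass}, all such $x$ together contribute at most $8k^2\gamma=1/4$ to $\int h\,d\nu$.

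Third, on an interval $I$ of unit length we have $\sup_I\psi^2\le\int_I(\psi^2+2|\psi\psi'|)$. Every unit interval has $\nu$-mass at most $5$, so
\[
\int_{|x-t|>\Lambda}\psi(x-t)^2\,d\nu(x)\le5\int_{|y|>\Lambda}\big(\psi^2+2|\psi\psi'|\big)\le5\Big(\frac{8k}{\Lambda^2}+\frac{8k}\Lambda\Big)\le\frac14.
\]
Thus the points outside $[t_a-\Lambda,t_b+\Lambda]$ contribute at most $1/4$.

Together with~\eqref{h-large}, these bounds give $\int_Th\,d\nu\ge1/4$. Therefore $\nu(T)\ge1/(4\sqrt{2k})>1/(8k)$.

Finally, suppose $m>k$. Lemma~\ref{lem:contact} then forces $k=N$. Take $a=1$ and $b=N+1$, and let $z_1,\dots,z_N$ include the support of $\cP$. This gives $\nu(T)=0$, a contradiction. \qed

\subsubsection{Proof of Proposition~\ref{prop:growth}}
Fix $\mu\in[-R,R]$. Since $\int_\R(1-u)=\nu(\R)\le4k$, there is a real $x_0$ with $|x_0-\mu|\le4k$ and $u(x_0)\ge1/2$. By~\eqref{u-growth}, $|u|\le M:=2e^{128k^2}$ on the disc $|z-x_0|\le16k$.

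Let $\xi_1,\dots,\xi_n$ be the zeros of $u$ in $|z-x_0|\le8k$. Jensen's formula gives $n\le Ck^2$. Define
\[
v(z):=u(z)\prod_{j=1}^n\frac{8k}{z-\xi_j}.
\]
Then $|v(x_0)|\ge1/2$, and $|v|\le M$ on the larger disc by the maximum principle. The function $\log(M/|v|)$ is nonnegative and harmonic on the smaller disc. Harnack's inequality gives $\log(M/|v(\mu)|)\le3\log(2M)$. Hence
\[
u(\mu)\ge e^{-Ck^2}(8k)^{-n}\prod_{j=1}^n|\mu-\xi_j|.
\]
If $|\im\xi_j|>\eta$, then $|\mu-\xi_j|\ge\eta$. Otherwise $\xi_j$ is one of the zeros $\zeta_a,\bar\zeta_a$, and $|\mu-\xi_j|\ge|\mu-t_a|/(3R)$. Every factor $|\mu-t_a|/(3R)$ is at most $1$, so we may also include the factors that belong to zeros outside the disc. Thus
\[
u(\mu)\ge e^{-Ck^2}\Big(\frac\eta{8k}\Big)^{Ck^2}(3R)^{-2m}\prod_{a=1}^m(\mu-t_a)^2 .
\]
The claim follows from $m\le k$ and $\eta\ge R^{-Ck}$. \qed

\subsubsection{Proof of Proposition~\ref{prop:sampling}}
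Let $\beta:=\int|g_\tau|\,d\nu$ and $E:=\{x\in[-R,R]:|g_\tau(x)|\le8k\beta\}$. The set $E$ is compact, and $\nu(\R\setminus E)\le1/(8k)$ by Markov's inequality. So $E$ meets every set $T$ of Proposition~\ref{prop:spread}.

\smallskip\noindent\emph{Choice of interpolation points.} We construct $x_1,\dots,x_m\in E$ with
\begin{equation}\label{matching}
x_b-x_{b-1}\ge\gamma\qquad\text{and}\qquad|x_b-t_b|\le\Lambda .
\end{equation}
Set $x_0=-\infty$. Given $x_1,\dots,x_{b-1}$, let $l_b:=\max\{t_b-\Lambda,\,x_{b-1}+\gamma\}$, and let $x_b$ be the smallest point of $E\cap[l_b,\infty)$. We must show that $E$ meets $[l_b,t_b+\Lambda]$.

Let $a\le b$ be the largest index with $l_a=t_a-\Lambda$. Such an index exists, since $a=1$ qualifies. For $a\le j<b$ we have $l_{j+1}=x_j+\gamma$. By the minimality of $x_j$, every point of $E\cap[l_j,l_{j+1})$ is at distance less than $\gamma$ from $x_j$.

Apply Proposition~\ref{prop:spread} with the points $x_a,\dots,x_{b-1}$. It yields a point of $E\cap[l_a,t_b+\Lambda]$ at distance at least $\gamma$ from all of them. This point cannot lie in $[l_a,l_b)$, so it lies in $[l_b,t_b+\Lambda]$. This proves~\eqref{matching}.

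\smallskip\noindent\emph{A lower bound on $J(x;t)$.} The unitary matrices lie in the unit ball of the operator norm, in a real space of dimension $2m^2$. For $0<s\le1$ they therefore have an $s$-net of at most $(3/s)^{2m^2}$ unitary matrices. By invariance, the set $\{\|U-I\|_{\rm op}\le s\}$ has Haar measure at least $(s/3)^{2m^2}$.

Take $s=1/(4R)$. On this set, $\|U\mathrm{diag}(t)U^*-\mathrm{diag}(t)\|_{\rm op}\le2(R+1)s\le1$. Using~\eqref{matching} and $m\le k$, we get
\begin{equation}\label{J-lower}
J(x;t)\ge(12R)^{-2m^2}e^{-m(\Lambda+1)^2/2}\ge R^{-Ck^3}.
\end{equation}

\smallskip\noindent\emph{Interpolation.} Let $H_a$ be the function in Lemma~\ref{lem:factor} with nodes $t_1,\dots,t_m$ and zeros $(x_j)_{j\ne a}$. By~\eqref{matching} and~\eqref{J-lower},
\[
|H_a(x_a)|\ge\gamma^{m-1}J(x;t)\ge R^{-Ck^3},\qquad\|H_a\|_1\le\sqrt{2\pi}\,\E(|Z|+3R)^{m-1}\le R^{Ck}.
\]
Let $\tau_a\in\cT(t)$ satisfy $g_{\tau_a}=H_a/H_a(x_a)$. Lemma~\ref{lem:norm} gives $|\tau_a(v)|\le R^{Ck^3}\|v\|_\Omega$. The last assertion of Lemma~\ref{lem:factor} gives $\tau=\sum_ag_\tau(x_a)\tau_a$. Since $|g_\tau(x_a)|\le8k\beta$, the proposition follows. \qed

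\subsubsection{Proof of Theorem~\ref{thm:main}}
If $\delta>1$, all three bounds are trivial for large $C_*$. Assume $\delta\le1$.

Let $\sigma:=\cQ-\cQ^*$ and $P_j(\mu):=\prod_{a=1}^j(\mu-t_a)$. By~\eqref{gap}, $\int u\,d(\cQ+\cQ^*)\le\delta$. Proposition~\ref{prop:growth} and the Cauchy--Schwarz inequality give
\begin{equation}\label{P-small}
\int|P_m|\,d|\sigma|\le R^{Ck^3}\sqrt\delta .
\end{equation}
Since $\rho(t)\ge\frac14\min\{t^2,|t|\}$ for $t>-1$, identity~\eqref{gap} also gives
\begin{equation}\label{g-small}
\int|g_\sigma|\,d\nu=\int\Big|\frac{g_\cQ}{g_{\cQ^*}}-1\Big|\,d\cP\le2\sqrt\delta+4\delta\le6\sqrt\delta.
\end{equation}
For smooth $v$, Newton's interpolation formula yields
\begin{equation}\label{newton}
\sigma(v)=\sum_{j=0}^{m-1}v[t_1,\dots,t_{j+1}]\,\sigma(P_j)+\int v[t_1,\dots,t_m,\mu]\,P_m(\mu)\,d\sigma(\mu).
\end{equation}

\smallskip\noindent\emph{Entire test functions.} Let $\tau(v)$ denote the finite sum in~\eqref{newton}, so that $\tau\in\cT(t_1,\dots,t_m)$. Cauchy's estimate and~\eqref{P-small} give
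\begin{equation}\label{sigma-tau}
|\sigma(v)-\tau(v)|\le R^{Ck^3}\sqrt\delta\,\|v\|_\Omega .
\end{equation}
For real $x$ we have
\begin{equation}\label{phi-norm}
\|\varphi(x-\cdot)\|_\Omega\le\exp\big(-\tfrac12(|x|-R-2)_+^2\big)\le1.
\end{equation}
So $|g_\sigma-g_\tau|\le R^{Ck^3}\sqrt\delta$ on $\R$. By~\eqref{mass} and~\eqref{g-small}, $\int|g_\tau|\,d\nu\le R^{Ck^3}\sqrt\delta$. Proposition~\ref{prop:sampling} and~\eqref{sigma-tau} now give~\eqref{main2}. Applying~\eqref{main2} to $v=\varphi(x-\cdot)$ and integrating~\eqref{phi-norm} over $x$ gives the second bound in~\eqref{main1}.

\smallskip\noindent\emph{Lipschitz test functions.} We have $\|P_j\|_\Omega\le(4R)^k$ for $j\le m$. By what was just proved, a number $\beta=R^{Ck^3}\sqrt\delta$ bounds every $|\sigma(P_j)|$ and also the left side of~\eqref{P-small}. If $\beta>1$, the first bound in~\eqref{main1} follows from $W_1\le2R$. Assume $\beta\le1$.

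For a $1$-Lipschitz function $\psi$ and $0<s\le1$, let $v(\mu):=\E\,\psi(\mu+sZ)$. Then $|v-\psi|\le s$, and for $j\ge1$,
\[
|v^{(j)}(\mu)|=s^{1-j}\big|\E[\psi'(\mu+sZ)\,\He_{j-1}(Z)]\big|\le s^{1-j}\,j!.
\]
Insert this $v$ in~\eqref{newton}. Since $\sigma(P_0)=0$ and $m\le k$, we obtain
\[
|\sigma(\psi)|\le2s+\beta\sum_{j=1}^ms^{1-j}\le2s+k\beta s^{1-k}.
\]
Take $s=\beta^{1/k}$, or let $s\to0$ if $\beta=0$. This gives $W_1(\cQ,\cQ^*)\le(k+2)\beta^{1/k}$. Raising to the power $2k$ completes the proof. \qed

\subsection{Proofs from Section~\ref{sec:alg}}

\subsubsection{Proof of Proposition~\ref{prop:solver}}\label{app:solver}
It suffices to reach a gap of $O(\delta)$ and then rescale $\delta$. We may assume that $\delta$ is a power of $2$.

\smallskip\noindent\emph{Rounding.} If $x\in[-R,R]$ and $\cQ$ is supported on $[-R,R]$, then $|(\log g_\cQ)'(x)|\le2R$. Rounding the data towards zero to $O(\log(R/\delta))$ bits therefore changes $f$ by at most $\delta$, uniformly over such $\cQ$.

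\smallskip\noindent\emph{Shortening gaps.} This step is used only when $R>N$. Choose an integer $G=O(\sqrt{\log(N/\delta)})$ with $\varphi(G)\le\delta\varphi(0)/N$. Consider the connected components of $\bigcup_i[X_i-G,X_i+G]$. Translate each component, together with its observations, so that consecutive components are at distance $1$. After centering, the new data $X_i'$ lie in $[-R',R']$ with $R'=N(G+1)$.

Let $S:\R\to\R$ act on each component by its translation, and send all other points to $X_1'$. For all $i$ and $\mu$,
\[
\varphi(X_i'-S\mu)\ge\varphi(X_i-\mu)-\varphi(G).
\]
Indeed, the two Gaussian values are equal if $\mu$ lies in the component of $X_i$, and otherwise $|X_i-\mu|\ge G$.

Given $\cQ$, let $\cQ'$ be the mixture of its image under $S$, with weight $1-\delta$, and the empirical distribution of the $X_i'$, with weight $\delta$. Then $g_{\cQ'}(X_i')\ge(1-\delta)g_\cQ(X_i)$ for all $i$. The same construction works in the reverse direction. So a solution with gap $O(\delta)$ for the new data gives one for the original data, with at most $N$ additional atoms. Projecting it onto $[-R,R]$ does not increase $f$.

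It remains to solve the problem in time $N\cdot\poly(R,\log(N/\delta))$, where $R$ now denotes the range after this step.

\smallskip\noindent\emph{The moment problem.} By truncating the exponential series, we obtain rational polynomials $b_i$ of degree at most $d=2n-1=O(R^2+\log(1/\delta))$ such that
\[
\big|b_i(s)\,e^{(X_i-Rs)^2/2}-1\big|\le\delta\qquad\text{for }s\in[-1,1].
\]
We take $d\ge R^2+\log(1/\delta)$. Expand $b_i=\sum_{j=0}^db_{ij}T_j$ in Chebyshev polynomials. Then $|b_{ij}|\le3$. Put $y_j=\int T_j(\mu/R)\,d\cQ(\mu)$, so that $y_0=1$. Up to an additive constant, $f(\cQ)$ is within $2\delta$ of
\[
F(y):=-\frac1N\sum_{i=1}^N\log\sum_{j=0}^db_{ij}y_j .
\]

By the Carath\'eodory--Toeplitz theorem~\cite{GS} and the substitution $\mu=R\cos\theta$, the vectors $(y_1,\dots,y_d)$ that arise from distributions on $[-R,R]$ form the set
\[
Y:=\big\{y\in\R^d:~[y_{|i-j|}]_{i,j=0}^d\succeq0\big\}.
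\]
This convex set lies in $[-1,1]^d$ and contains the ball of radius $1/(2d)$ about $0$. Membership can be tested in polynomial time.

On $Y$, each argument of the logarithm in $F$ is at least $e^{-2R^2}/2\ge2^{-4R^2}$. Continue $-\log$ along its tangent line below $2^{-4R^2}$. Then $F$ is convex and $e^{O(d)}$-Lipschitz on $\R^d$.

The ellipsoid method minimizes a convex function, given by an evaluation oracle, over a convex body given by a membership oracle and known inner and outer balls. Its running time is polynomial in the dimension, the description of the balls and the number of bits of accuracy~\cite[Theorem~4.3.13]{GLS}. We apply it and shrink the result slightly towards $0$. After $\poly(d)$ evaluations of $F$, we have a rational point $y$ in the interior of $Y$, with $\poly(d)$ bits, such that $F(y)\le\min_YF+\delta$. Each evaluation costs $N\cdot\poly(d,\log N)$ bit operations.

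\smallskip\noindent\emph{Recovering atoms.} The point $0$ is the moment vector of the arcsine law. So the interior point $y$ represents a distribution with infinite support. The $n$-point Gaussian quadrature rule of this distribution is a probability distribution on $[-R,R]$ with the same moments up to order $2n-1$~\cite[Section~3.4]{Szego}.

Let $p_0,\dots,p_n$ be the monic orthogonal polynomials. The atoms of the rule are the simple roots of $p_n$, and the weight of a root $\mu$ is $(\sum_{j<n}p_j(\mu)^2/\|p_j\|^2)^{-1}$. The coefficients and squared norms that occur here are rational, and linear algebra computes them from $y$ in polynomial time. Real root isolation then gives the atoms and weights to $\poly(d)$ bits in time $\poly(d)$. Rounding at this precision changes $f$ by at most $\delta$, because $g_\cQ(X_i)\ge\varphi(2R)$. \qed

\subsubsection{Proof of Theorem~\ref{thm:alg}}
We have $\log(1/\delta)=O(k^3\log R+k\log(2/\eps))$ and $k\le24\min\{N,R\}^2$. Proposition~\ref{prop:solver} therefore produces $\widetilde\cQ$ within the stated time. Theorem~\ref{thm:main} gives $W_1(\widetilde\cQ,\cQ^*)\le\eps/2$, and hence $W_1(\widehat\cQ,\cQ^*)\le\eps$.

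Consider Step 5. A best $W_1$-approximation of $\widetilde\cQ$ with at most $s$ atoms is obtained by splitting its atoms into at most $s$ consecutive groups and moving each group to a weighted median. Each median can be chosen among the atoms of $\widetilde\cQ$. Dynamic programming finds the best split for every $s$, in time polynomial in the bit length of $\widetilde\cQ$.

When $s$ is the number of atoms of $\cQ^*$, the optimal cost is at most $\eps/2$. So $\widehat\cQ$ has at most that many atoms. \qed

\subsection{Proofs of the lower bounds and of the results in Section~\ref{sec:grid}}
Both lower bounds use data sets with prescribed contact points.

\begin{lemma}\label{lem:family}
Let $N\ge2$ and $R=\lceil2\sqrt N\rceil$. There is $c\in(0,1)$ with the following property. For $t\in[-c,c]^N$ there are distinct points $X_i\in(-R,R)$ and weights $\nu_i>0$, depending smoothly on $t$, such that
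\[
u_t(\mu):=1-\sum_{i=1}^N\nu_i\varphi(X_i-\mu)=e_t(\mu)\prod_{a=1}^N(\mu-t_a)^2,
\]
where $e_t(\mu)$ is smooth in $(t,\mu)$ and $e_t\ge c$ on $[-R,R]$. If $\cQ_0$ is any distribution on $\{t_1,\dots,t_N\}$, then the masses $p_i:=\nu_ig_{\cQ_0}(X_i)$ at the points $X_i$ define a distribution $\cP$ whose MLE is $\cQ_0$ and whose slack is $u_t$.
\end{lemma}

\begin{proof}
Put $\omega_i=\nu_i\varphi(X_i)$. We require the $2N$ successive divided differences of $u_t$ at $t_1,t_1,\dots,t_N,t_N$ to vanish. These equations are smooth in $(t,X,\omega)$. At $t=0$ they read
\[
\sum_i\omega_i\He_j(X_i)=\E\,\He_j(Z),\qquad0\le j<2N.
\]
The Gauss--Hermite rule solves them, with $\omega_i>0$ and distinct $|X_i|<2\sqrt N$. The Jacobian in $(\omega,X)$ is nonsingular, because a polynomial of degree less than $2N$ with $N$ double zeros vanishes identically. The implicit function theorem gives a smooth solution for small $t$.

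Now $e_t(\mu)=u_t[t_1,t_1,\dots,t_N,t_N,\mu]$ is smooth. With $v_\mu(x)=e^{\mu x}$, the remainder formula for Hermite interpolation gives
\[
u_0(\mu)=e^{-\mu^2/2}\,\E\big[v_\mu[X_1,X_1,\dots,X_N,X_N,Z]\,\He_N(Z)^2\big].
\]
The divided difference here is $\mu^{2N}/(2N)!$ times an average of values of $v_\mu$. So $e_0>0$ on $\R$, and the lower bound on $e_t$ follows by continuity for small $c$.

Thus $u_t\ge0$ on $[-R,R]$, and on all of $\R$ by monotonicity outside this interval. Finally, $\sum_ip_i=\int(1-u_t)\,d\cQ_0=1$. Identity~\eqref{gap} shows that $\cQ_0$ is optimal, and Theorem~\ref{thm:main} shows that it is the only minimizer.
\end{proof}

In the next two proofs, implied constants may depend on $N$.

\subsubsection{Proof of Theorem~\ref{thm:sharp}}
Let $\cQ_0$ put mass $2^{1-N}\binom Nj$ at $jr$ for even $j\in\{0,\dots,N\}$. Let $\cQ$ do the same for odd $j$. Their supports are at distance $r$, so $W_1(\cQ,\cQ_0)\ge r$. Their difference is an $N$-th finite difference, so $g_\cQ/g_{\cQ_0}-1=O(r^N)$ on $[-R,R]$.

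Apply Lemma~\ref{lem:family} with $t_a=2(a-1)r$, so that $\cQ^*=\cQ_0$. On the support of $\cQ$ we have $u_t=O(r^{2N})$. Both terms in~\eqref{gap} are therefore $O(r^{2N})$. \qed

\subsubsection{Proof of Theorem~\ref{thm:grid}}
\emph{Part (a).} Replace each atom $\mu$ of $\cQ^*$ by a random neighboring grid point $\mu'$ with mean $\mu$. Its variance is at most $\Delta^2/4$. Jensen's inequality gives
\[
\E\,\varphi(x-\mu')\ge\exp\E\log\varphi(x-\mu')\ge\varphi(x-\mu)e^{-\Delta^2/8}.
\]
So $f(\cQ_\cG)-f(\cQ^*)\le\Delta^2/8$, and Theorem~\ref{thm:main} applies.

\smallskip\noindent\emph{Part (b).} We place a tight cluster of atoms on the grid and one further atom off the grid. Rounding this last atom will change the weights in the cluster by a constant amount.

Let $n=N-1$, let $c$ be as in Lemma~\ref{lem:family}, and let $K$ be a large constant. We let $\Delta\to0$ with $K$ fixed. The implied constants below do not depend on $K$. Let $r$ be the smallest positive multiple of $\Delta$ with $r^{n-1}\ge K\Delta$. Since $n\ge3$, we have $r^{n-1}/(K\Delta)\to1$. Let $s'$ be a grid point nearest to $c/2$, and set
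\[
t_a=ar\quad(1\le a\le n),\qquad t_N=s:=s'+\Delta/4,\qquad P(\mu):=\prod_{a=1}^n(\mu-t_a).
\]
Take $\cP$ from Lemma~\ref{lem:family}, with $\cQ^*$ uniform on $t_1,\dots,t_N$. We show that $\cQ_\cG$ is supported on $\cG':=\{t_1,\dots,t_n,s'\}$.

Consider the functionals $\tau_j(v)=v[t_1,\dots,t_j]$ for $j\le n$, and $\tau_N(v)=v(s')$. Let $S$ be the $N\times N$ matrix with entries $S_{ij}=g_{\tau_j}(X_i)$. As $\Delta\to0$, the functionals converge to a basis of $\cT(0,\dots,0,c/2)$. By Lemma~\ref{lem:factor}, $S$ converges to an invertible matrix.

\smallskip\noindent\emph{The dual solution on the grid.} Choose $\nu'\in\R^N$ so that $\hat u:=1-\sum_i\nu_i'\varphi(X_i-\cdot)$ vanishes on $\cG'$. This means $S^\top(\nu'-\nu)=(0,\dots,0,u_t(s'))^\top$. Hence $\nu'-\nu=O(\Delta^2)$, and $\nu'>0$. Since $\hat u-u_t$ vanishes at $t_1,\dots,t_n$, we can write
\[
\hat u(\mu)=P(\mu)\big\{e_t(\mu)P(\mu)(\mu-s)^2+b(\mu)\big\},
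\]
where $b$ and its derivative are $O(\Delta^2)$ on $[-R,R]$. We claim that $\hat u(\mu)>0$ for $\mu\in\cG\setminus\cG'$.

Suppose first that $|\mu-s|\ge c/4$. We have $|P(\mu)|\ge\Delta(r/2)^{n-1}\ge2^{1-n}K\Delta^2$. For large $K$ the first term in braces dominates, so $\hat u(\mu)>0$.

Suppose next that $|\mu-s|<c/4$. Then $P(\mu)$ is bounded below by a positive constant, and $|\mu-s|\ge3\Delta/4$. The expression in braces vanishes at $s'$, so it equals
\[
e_t(\mu)P(\mu)\big((\mu-s)^2-\Delta^2/16\big)+O(\Delta^2|\mu-s'|).
\]
This is positive for small $\Delta$, which proves the claim.

\smallskip\noindent\emph{The primal solution on the grid.} Let $\cQ'$ be the signed measure on $\cG'$ with $g_{\cQ'}(X_i)=p_i/\nu_i'$ for all $i$. Its total mass is $\int(1-\hat u)\,d\cQ'=\sum_ip_i=1$. Write $\cQ'$ as the uniform distribution on $\cG'$ plus $\sum_j\alpha_j\tau_j$. Since $p_i/\nu_i'=g_{\cQ^*}(X_i)+O(\Delta^2)$, we have
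\[
(S\alpha)_i=\frac\Delta{4N}\,\partial_\mu\varphi(X_i-\mu)\big|_{\mu=s'}+O(\Delta^2).
\]
So $\alpha/\Delta$ converges to a vector $\alpha^0$ that does not depend on $K$.

We have $\alpha_n^0\ne0$. Otherwise the limiting equations would give a nonzero $\tau\in\cT(0,\dots,0,c/2,c/2)$, with $0$ repeated $n-1$ times, such that $g_\tau$ vanishes at $N$ distinct points. This space has $N$ nodes, so Lemma~\ref{lem:factor} rules that out.

The mass of $\cQ'$ at each point of $\cG'$ is $1/N+O(\Delta/r^{n-1})=1/N+O(1/K)$. For large $K$, $\cQ'$ is therefore a probability distribution, and its slack is $\hat u$. Apply~\eqref{gap} with $\cQ'$ in place of $\cQ^*$. It shows that $\cQ'$ is optimal on the grid. It also shows that any grid minimizer is supported on $\cG'$ and has the same fitted values. As $S$ is invertible, $\cQ_\cG=\cQ'$.

Among the functionals $\tau_j$, only $\tau_n$ puts mass at $t_n$. Testing against the $1$-Lipschitz function $(r-|\mu-t_n|)_+$ gives, for small $\Delta$,
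\[
W_1(\cQ_\cG,\cQ^*)\ge\frac{r\,|\alpha_n|}{(n-1)!\,r^{n-1}}\ge\frac{|\alpha_n^0|}{2K(n-1)!}\,r .
\]
Since $r\ge\Delta^{1/(N-2)}$, the proof is complete. \qed

\subsubsection{Proof of Corollary~\ref{cor:data}}
Use Theorem~\ref{thm:main} with $N=\infty$, so that $k=24R^2$. Write $g=g_{\cQ_\cP}$ and $\tilde g=g_{\cQ_{\cP'}}$. The gap of $\cQ_{\cP'}$ for the data $\cP$ is $\delta=\int\log(g/\tilde g)\,d\cP$. Optimality for $\cP'$ gives $\int\log(g/\tilde g)\,d\cP'\le0$. Hence
\[
\delta\le W_1(\cP,\cP')\max_{[-R,R]}\big|(\log(g/\tilde g))'\big|.
\]
Apply~\eqref{main2} to $\varphi(x-\cdot)$ and $\varphi'(x-\cdot)$. This bounds $|g-\tilde g|$ and $|g'-\tilde g'|$ by $C\sqrt{A\delta}$. Since $g,\tilde g\ge\varphi(2R)$ on $[-R,R]$, the maximum above is at most $Ce^{4R^2}\sqrt{A\delta}$. So $\sqrt\delta\le Ce^{4R^2}\sqrt A\,W_1(\cP,\cP')$, and~\eqref{main1} gives the claim. \qed

\section{Auxiliary results}\label{app:aux}

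\begin{lemma}\label{lem:factor}
Let $t\in\R^n$ and $z\in\R^{n-1}$, with repetitions allowed, and define
\[
H(x):=J(z_1,\dots,z_{n-1},x;t)\prod_{j=1}^{n-1}(x-z_j).
\]
Then $H=g_\tau$ for some $\tau\in\cT(t)$. Also, $J(z,\cdot\,;t)=g_\lambda$ for a nonzero positive measure $\lambda$ on $[\min_jt_j,\max_jt_j]$ of mass at most $\sqrt{2\pi}$. Finally, for distinct real $x_1,\dots,x_n$, the map $\tau\mapsto(g_\tau(x_i))_{i=1}^n$ is a bijection from $\cT(t)$ to $\R^n$.
\end{lemma}

\begin{proof}
Suppose first that the $t_j$ are distinct and the $z_j$ are distinct. In~\eqref{hciz}, replace the columns by successive divided differences in $t$. Replace the first $n-1$ rows by successive divided differences in $z$. This expresses $c_nH(x)$ as a determinant whose last row is $(\varphi(x-\cdot)[t_1,\dots,t_j])_{j=1}^n$ and whose other rows do not depend on $x$. Both sides are continuous in $(z,t)$, so the identity holds in general. Expanding along the last row gives $\tau$.

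The exponent in the definition of $J(z,x;t)$ is $-\frac12\big(x-(U\mathrm{diag}(t)U^*)_{nn}\big)^2$ plus a nonpositive term that does not depend on $x$. The diagonal entry here is a convex combination of the $t_j$. Integrating over $U$ gives $\lambda$.

For the last assertion, take $z=(x_j)_{j\ne a}$. The resulting $H$ vanishes at $x_j$ for $j\ne a$, and does not vanish at $x_a$. So the map is onto, and both spaces have dimension $n$.
\end{proof}

\begin{lemma}\label{lem:norm}
Let $q$ be a real polynomial of degree at most $2k$, and let $\lambda$ be a finite positive measure on $[-R-1,R+1]$. Suppose the compactly supported distribution $\tau$ satisfies $g_\tau=q\,g_\lambda$. Then, with $B$ as in~\eqref{params}, every entire $v$ satisfies
\[
|\tau(v)|\le B\,\|g_\tau\|_1\,\|v\|_\Omega .
\]
\end{lemma}

\begin{proof}
Let $a_j(t):=\E[\He_j(Z)\,q(Z+t)]$. Since $\partial_t^j\varphi(x-t)=\He_j(x-t)\varphi(x-t)$, the Hermite expansion of $q(\cdot+t)$ gives
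\[
q(x)\varphi(x-t)=\sum_{j=0}^{2k}\frac{a_j(t)}{j!}\,\partial_t^j\varphi(x-t).
\]
As $g_\tau$ determines $\tau$, we conclude that
\[
\tau(v)=\int\sum_{j=0}^{2k}a_j(t)\,\frac{v^{(j)}(t)}{j!}\,d\lambda(t).
\]

Let $V=q(Z+t)$. For polynomials of degree at most $2k$, Gaussian hypercontractivity~\cite[Theorem~5.10]{Janson} states that $(\E V^4)^{1/4}\le3^k(\E V^2)^{1/2}$. Combined with H\"older's inequality $\E V^2\le(\E|V|)^{2/3}(\E V^4)^{1/3}$, it gives $(\E V^2)^{1/2}\le9^k\,\E|V|$. Hence
\[
|a_j(t)|\le9^k\sqrt{(2k)!}\;\E|q(Z+t)|.
\]
The claim follows from Cauchy's estimate and the identity $\int\E|q(Z+t)|\,d\lambda(t)=\|g_\tau\|_1$.
\end{proof}

\end{document}
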